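# Optimal Lags and Minimax Rates for Nonparametric Clustering of Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy distance clustering groups the components of a multivariate time series by their joint distributions up to a lag $h$. Davis, Fernandes and Fokianos (2023), who introduced it, left the choice of $h$ open. We determine the cost of the lag, both for their procedure and for the best possible one. Suppose that two stationary laws differ by $\Delta$, in a characteristic function norm, in their interactions among $k$ time points within lag $h$. A series length of order $h^{(k-1)/2}/\Delta^2$ suffices to separate them, and over a polynomial range of lags no method can do with less. One statistic attains this bound for every $k$ simultaneously. It is computed in quadratic time and needs neither moments nor independence between components. For interactions with decay exponent $s\ge3/2$, the minimax separation rate is $n^{-2s/(4s+k-1)}$, reached at a lag of order $n^{2/(4s+k-1)}$. A data-driven lag loses a factor $\log\log n$ in sample size. For energy distance itself, we characterize the lags that give consistent clustering. We also exhibit dependence at a delay of order $\log^2 n$ for which it is inconsistent at every lag, while the new procedure succeeds up to delays of order $n/\log\log n$.

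**Keywords:** Characteristic function; energy distance; hierarchical clustering; higher order dependence; lag selection; minimax rate; time series

**Mathematics Subject Classification:** Primary 62M10, 62H30; Secondary 62C20, 62G10.

## 1 Introduction

A method for clustering time series by their distributions has to decide how far apart in time to look. A short window misses dependence at long delays. A long window contains so many joint distributions that their sampling errors may hide a real difference. This paper quantifies the trade-off and gives a procedure that resolves it at the optimal rate.

Consider $n$ observations of a stationary series $\mathbf X_t=(X_{t1},\dots,X_{td})^T$. Two components belong to the same cluster when they have the same law as processes. Davis, Fernandes and Fokianos (2023) apply Ward's linkage to the energy distances (Székely and Rizzo, 2013) between the distributions of $h+1$ consecutive values. Their limit theory is for fixed $h$. They observe in simulations that performance first improves with $h$ and then declines, and their Remark 2 poses the problem of an optimal lag.

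Existing guarantees do not settle this problem. Khaleghi et al. (2016) cluster general ergodic processes consistently, without a minimax theory. Lee et al. (2026) obtain nearly optimal error rates for finite-state Markov chains, where the relevant lag is known. Khalifa (2026) proves consistency of edit distance clustering for such chains. Alquier et al. (2026) propose a hold-out rule for the lag in kernel-based estimation of parametric models. Minimax tests are available for spectral densities (Ermakov, 1994; Nadin et al., 2026), and these concern second moments only. The tests of Hong (1999) and Lee and Subba Rao (2011) use whole distributions at many lags, but only for pairs of time points. Higher order interactions in growing dimension are treated by Bücher and Pakzad (2024), who derive null limits for independent vectors and a fixed maximal order. For independent vectors it is also known that energy distance loses sensitivity to higher moments as the dimension grows (Zhu and Shao, 2021; Yan and Zhang, 2023).

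Our main results, Theorems 4.1–4.3, give matching upper and lower bounds for interactions of every order. To our knowledge they are the first minimax rates for comparing two unknown stationary laws beyond second order at a growing lag. The key step is a variance bound for a statistic that combines all subsets of a window. It holds for overlapping windows of a dependent series, with window length up to a fixed fraction of the sample size. Theorems 5.1 and 5.2 identify the best lag for energy distance and show that even this lag can fall far short of the optimum.

Section 2 introduces the distance, and Section 3 gives the error bound for its estimate. Section 4 contains the clustering algorithm and its optimality. Section 5 makes the comparison with energy distance. All proofs are in the Appendix.

## 2 Interaction Distance between Stationary Distributions

A dot, as in $\dot X$, marks an independent copy. The letters $c,C$ denote positive constants that may change from line to line.

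Let $\nu$ be the standard normal law. Let $\mathcal H$ be the real Hilbert space of complex functions $f\in L^2(\nu)$ with $f(-u)=\overline{f(u)}$. Define $\Phi(x)\in\mathcal H$ by $\Phi(x)(u)=e^{\mathrm iux}$. Then
$$
\langle\Phi(x),\Phi(y)\rangle=e^{-(x-y)^2/2},\qquad \|\Phi(x)-\Phi(y)\|\le|x-y|.
$$

For a real stationary series $Y$, put $\varphi_Y=\mathbb E\Phi(Y_0)$. Its *interaction* on a finite set $S\subset\mathbb Z$ is
$$
\Gamma^Y_S=\mathbb E\bigotimes_{t\in S}\big(\Phi(Y_t)-\varphi_Y\big),
\qquad\text{that is,}\qquad
\Gamma_S^Y(u)=\mathbb E\prod_{t\in S}\big(e^{\mathrm iu_tY_t}-\varphi_Y(u_t)\big).
$$
These are the terms of the Möbius, or Lancaster, decomposition used in independence testing (Ghoudi et al., 2001; Sejdinovic et al., 2013). For two series $Y,Z$, let $\Delta_1(h)=\Delta_1=\|\varphi_Y-\varphi_Z\|$ and
$$
\Delta_k^2(h)=\sum_{0\in S\subset\{0,\dots,h\},\ |S|=k}\|\Gamma_S^Y-\Gamma_S^Z\|^2,\qquad k\ge2. \tag{2.1}
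$$
Up to a constant and the lag zero term, $\Delta_2(\infty)$ is the $L^2$ distance between the generalized spectral densities of Hong (1999).

We combine all orders in one distance. For a window length $p\ge2$ and a centering $\omega\in\mathcal H$, set
$$
\Psi^Y_t(\omega)=\bigotimes_{a=1}^p\Big(1\oplus p^{-1/4}\big(\Phi(Y_{t+a})-\omega\big)\Big)\in(\mathbb R\oplus\mathcal H)^{\otimes p},
\qquad M^Y(\omega)=\mathbb E\Psi_0^Y(\omega).
$$
Inner products of these vectors are explicit:
$$
\langle\Psi_t^Y(\omega),\Psi_{t'}^Z(\omega')\rangle=\prod_{a=1}^p\Big(1+p^{-1/2}\big\langle\Phi(Y_{t+a})-\omega,\ \Phi(Z_{t'+a})-\omega'\big\rangle\Big). \tag{2.2}
$$
The *interaction distance* is
$$
q_1=\Delta_1^2,\qquad q_p=p^{-1/2}\,\|M^Y(\varphi_Y)-M^Z(\varphi_Z)\|^2\quad(p\ge2).
$$

**Lemma 2.1.** *The vectors $(Y_0,\dots,Y_h)$ and $(Z_0,\dots,Z_h)$ have the same law if and only if $\Delta_k(h)=0$ for all $k\ge1$. For $p\ge2$,*
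$$
q_p=\sum_{k\ge2}p^{-(k-1)/2}\cdot\frac1p\sum_{h=0}^{p-1}\Delta_k^2(h).
$$
*In particular,*
$$
q_p\ge\tfrac12\,p^{-(k-1)/2}\Delta_k^2(h)\qquad\text{for all }k\ge2\text{ and }h\le p/2. \tag{2.3}
$$

**Example 1.** For a Gaussian series with mean zero, variance one and autocorrelations $\gamma_Y$,
$$
\Gamma^Y_{\{0,t\}}(u,v)=e^{-(u^2+v^2)/2}\big(e^{-\gamma_Y(t)uv}-1\big).
$$
By the mean value theorem, $\Delta_2^2(h)$ for two such series lies between two absolute multiples of $\sum_{t=1}^h(\gamma_Y(t)-\gamma_Z(t))^2$. Thus $\Delta_2$ is equivalent to the usual autocorrelation distance.

**Example 2.** Let $f$ be the density proportional to $(\sin(x/12)/x)^{12}$. Its characteristic function $\hat f$ vanishes outside $(-1,1)$. Let $P_f$ be the law of an i.i.d. sequence with density $f$.

Fix a delay $\ell\ge1$ and i.i.d. fair signs $\varepsilon_t$. Let $W_t$ equal $\varepsilon_t$ or $\varepsilon_{t-\ell}\varepsilon_{t-2\ell}$, according to independent fair coins. Given $W$, draw the $X_t$ independently with densities $f(x)(1+W_t\cos3x)$, and call the resulting law $Q_\ell$. Then
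$$
\mathbb E[\Phi(X_t)\mid W]=\hat f+W_t\chi,\qquad \chi(u)=\tfrac12\big(\hat f(u+3)+\hat f(u-3)\big).
$$
Given the coins, the $W_t$ are distinct nonempty products of signs, so they are pairwise independent and fair. Hence $P_f$ and $Q_\ell$ have the same bivariate distributions at every lag. However, $\mathbb EW_0W_\ell W_{2\ell}=1/8$, and so $\Delta_3^2(2\ell)\ge\|\chi\|^6/64$ for every $\ell$.

**Remark 1.** Product formulas like (2.2), with a fixed weight, underlie total distance multivariance (Böttcher et al., 2019) and joint distance covariance (Chakraborty and Zhang, 2019). The weight $p^{-1/2}$ has the following motivation. There are about $p^{k-1}$ interactions of order $k$ up to translation. An unbiased estimate of their sum of squares should therefore fluctuate by about $p^{(k-1)/2}/n$. Lemma 2.1 shows that this one weight normalizes all orders at once. Bücher and Pakzad (2024) use a similar normalization one order at a time.

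## 3 Empirical Interaction Distance Statistic for Time Series

For a stationary series, let $\beta(j)$ be the total variation distance between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge j})$ and the product of its two marginals. For $A\ge1$, let $\mathcal P(A)$ be the class of laws of real stationary series with the following two properties.

**(W1)** For each $l\in\mathbb Z$ there is a series $X^{(l)}$, coupled with $X$ and having the same law, such that
$$
\operatorname{Var}F(X)\le\sum_l\mathbb E\big[F(X)-F(X^{(l)})\big]^2 \tag{3.1}
$$
for every square integrable function $F$ of finitely many coordinates. Moreover,
$$
\big(\mathbb E\|\Phi(X_t)-\Phi(X^{(l)}_t)\|^4\big)^{1/4}\le\delta_{t-l},\qquad\text{where }\sum_t\delta_t\le A.
$$

**(W2)** For any finitely many bounded measurable functions $g_t$,
$$
\mathbb E\exp\sum_t\big(g_t(X_t)-\mathbb Eg_t(X_t)\big)\le\exp\Big(A\sum_t\|g_t\|_\infty^2\Big).
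$$

Neither condition involves moments of $X_t$. For a function of i.i.d. innovations, one may obtain $X^{(l)}$ by resampling the $l$th innovation. Then (3.1) is the Efron–Stein inequality, and $\delta_t$ is the dependence measure of Wu (2005) for $\Phi(X_t)$. The conditions also follow from familiar mixing assumptions.

**Lemma 3.1.** *If $\sum_j\beta(j)^{1/4}<\infty$, then (W1) holds for some $A$. Every measurable function of a stationary, irreducible, aperiodic and geometrically ergodic Markov chain has its law in some $\mathcal P(A)$.*

Under the usual stability conditions this covers ARMA, threshold and exponential autoregressive models, and the components of a VAR with heavy-tailed noise.

To estimate $q_p$, take $9N$ consecutive observations of a stationary pair $(Y_t,Z_t)$. Use the three separated stretches
$$
I_r=\{3rN+1,\dots,3rN+2N\},\qquad r=0,1,2.
$$
Let $\hat\varphi^Y_r$ be the average of $\Phi(Y_t)$ over $I_r$. For $2\le p\le N$ and $r=1,2$, put
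$$
\hat M_r^Y=\frac1N\sum_{t=3rN}^{3rN+N-1}\Psi_t^Y(\hat\varphi_0^Y).
$$
Define
$$
T_1=\langle\hat\varphi_1^Y-\hat\varphi_1^Z,\ \hat\varphi_2^Y-\hat\varphi_2^Z\rangle,\qquad
T_p=p^{-1/2}\langle\hat M_1^Y-\hat M_1^Z,\ \hat M_2^Y-\hat M_2^Z\rangle. \tag{3.2}
$$
The use of two different stretches is borrowed from the cross-MMD of Shekhar et al. (2022). It matters here because the diagonal terms of a $V$-statistic would be exponentially large in $\sqrt p$.

By (2.2), $T_p$ is a sum of sliding products along the diagonals of centered Gaussian Gram matrices. It therefore takes $O(N^2)$ arithmetic operations, whatever the value of $p$.

**Theorem 3.1.** *For $A\ge1$ and $\eta\in(0,1)$ there is a constant $C=C(A,\eta)$ with the following property. Let $(Y_t,Z_t)$ be stationary with mixing coefficients $\beta$, and let both component laws be in $\mathcal P(A)$. Then, for all $N\ge C$ and $1\le p\le N$, the inequality*
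$$
|T_p-q_p|\le C\Big(\sqrt{q_p/N}+1/N\Big) \tag{3.3}
$$
*holds with probability at least $1-\eta-2\beta(N)$.*

The error is thus of order $1/N$ for equal laws and $\sqrt{q_p/N}$ for well separated ones. These are the familiar rates at a fixed lag. The content of the theorem is that the constant does not depend on the lag.

## 4 Multivariate Time Series Clustering

### 4.1 Dissimilarity with a data-driven lag

Since all the $T_p$ obey the same error bound, we can select a lag by taking the largest of them. This is analogous to aggregation over bandwidths in kernel testing (Schrab et al., 2023). The standard median-of-means device makes the bound simultaneous over lags and pairs.

**Algorithm 1** (Time series clustering using interaction distance).

1. Set $m=\lceil\log(d\log n)\rceil$ and $N=\lfloor n/(9m)\rfloor$. Cut the time axis into $m$ consecutive segments of length $9N$.
2. For each pair $i\ne j$ and each $p\in\{1,2,4,\dots\}$ with $p\le N$, compute $T_p$ on each segment. Let $\tilde T_p(i,j)$ be the median of the $m$ values.
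3. Set $D_{ij}=\max\{0,\ \max_p\tilde T_p(i,j)\}$ and $D_{jj}=0$.
4. Apply agglomerative hierarchical clustering to $D$.

Different pairs may select different lags. The cost is $O(n^2\log n)$ operations per pair. For components $i,j$ define
$$
\rho_{ij}=\max_{k\ge1}\ \max_{1\le h\le N/4}\ \frac{\Delta_k^2(h)}{(4h)^{(k-1)/2}}.
$$
Let $\rho_*$ be the minimum of $\rho_{ij}$ over pairs with different laws, and let $\rho_*=\infty$ if there are none.

**Theorem 4.1.** *There is a constant $C=C(A)$ with the following property. Let $\mathbf X_t$ be stationary with mixing coefficients $\beta$ and component laws in $\mathcal P(A)$, and let $N\ge C$. With probability at least $1-1/(d\log^2n)-3m\beta(N)$, all of the following hold.*

1. *$D_{ij}\le C/N$ whenever $i$ and $j$ have the same law, and $D_{ij}\ge\rho_{ij}/4-C/N$ for all pairs.*
2. *If $N\rho_*>8C$, the single, complete and average linkage dendrograms contain the true partition. It is obtained by cutting at any height $\tau/N$ with $C<\tau<N\rho_*/4-C$.*
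3. *If $N\rho_*>(2d+8)C$, the dendrogram of Ward's linkage contains the true partition.*

Apart from the factor $m$, a difference of order $k$ within lag $h\le N/4$ is therefore found once $n$ exceeds a multiple of $h^{(k-1)/2}/\Delta_k^2(h)$. The algorithm is told neither $k$ nor $h$.

For fixed $d$ and fixed laws, Lemma 2.1 shows that $\rho_*$ is eventually bounded away from zero. If $m\beta(N)\to0$, the choice $\tau=\sqrt N$ then recovers both the clusters and their number.

### 4.2 Lower bounds and the optimal lag

The next theorem applies to every procedure, whether or not it uses a dissimilarity matrix. Let $P_0$ be the law of an i.i.d. uniform sequence on $[0,1]$.

**Theorem 4.2.** *Let $k\ge2$, $d\ge4$ and $k-1\le h\le n^{2/(k+5)}$. There is a finite family $\mathcal Q\subset\mathcal P(3)$ of $4h$-dependent laws with the following properties.*

1. *Each $Q\in\mathcal Q$ has the same $(k-1)$-dimensional marginals as $P_0$, and the pair $(P_0,Q)$ satisfies*
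$$
c_k\,\frac{h^{(k-1)/2}}n\le\Delta_k^2(h)=\Delta_k^2(\infty)\le\frac{h^{(k-1)/2}}n,
$$
*where $c_k>0$ depends only on $k$.*
2. *Consider $d$ independent series of length $n$, two with a common law $Q\in\mathcal Q$ and the others with law $P_0$. For every procedure there are a $Q$ and a position of the pair for which the true partition is returned with probability less than $2/5$.*

To obtain an optimal lag, we assume that the difference between two laws decays with the lag. Let $\mathcal M_n(\epsilon)$ consist of the stationary $d$-variate series such that:

- all component laws are in $\mathcal P(A)$, and $\beta(\lfloor\sqrt n\rfloor)\le1/\log n$;
- any two different component laws satisfy
$$
\epsilon\le\Delta_k(\infty)<\infty\qquad\text{and}\qquad\Delta_k^2(\infty)-\Delta_k^2(h)\le h^{-2s}\quad\text{for all }h\ge1. \tag{4.1}
$$

In Example 1, the decay condition is a Sobolev-type smoothness condition on the difference of the spectral densities. Below, a dendrogram *succeeds* if it contains the true partition. Any of the four linkages in Theorem 4.1 may be used.

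**Theorem 4.3.** *Fix $k\ge2$, $s\ge3/2$, $d\ge4$, $A\ge3$ and $\eta\in(0,1)$, and put*
$$
\epsilon_n=n^{-2s/(4s+k-1)},\qquad h_n=\big\lfloor n^{2/(4s+k-1)}\big\rfloor .
$$
*There are constants $c,C$ such that the following hold for large $n$.*

1. *On $\mathcal M_n(C\epsilon_n)$, the dissimilarity $\max(T_{2h_n},0)$, computed with $N=\lfloor n/9\rfloor$, succeeds with probability at least $1-\eta$.*
2. *On $\mathcal M_n(c\epsilon_n)$, every procedure has worst-case error probability greater than $3/5$, even if it is told the number of clusters.*
3. *On $\mathcal M_n\big(C(n/\log\log n)^{-2s/(4s+k-1)}\big)$, Algorithm 1 succeeds with probability at least $1-\eta$. It uses none of $k$, $s$ and $A$.*

## 5 Comparisons with Energy Distance

Write $d_E(h)=2\mathbb E|Y-\dot Z|-\mathbb E|Y-\dot Y|-\mathbb E|Z-\dot Z|$, where $Y,Z$ now denote windows of $h+1$ consecutive values from two series. By *energy clustering* we mean Algorithm 1 of Davis et al. (2023), which applies Ward's linkage to the empirical versions of $d_E(h)$.

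Consider four independent series, two with law $P$ and two with law $Q$, where $Q$ may depend on $n$. Let $h_n$ be any deterministic lags with $h_n+1\le n/2$. A method is *consistent* if its two-cluster partition is correct with probability tending to one.

**Theorem 5.1.** *Suppose that $P$ and $Q$ satisfy*
$$
\mathbb EX_0^8\le A,\qquad \operatorname{Var}X_0\ge1/A,\qquad \sum_j\beta(j)^{1/8}\le A. \tag{5.1}
$$
*Suppose also that, under $P$ and for each $b>0$, the laws of $(X_t+b/\sqrt n)_{1\le t\le n}$ are contiguous with respect to those of $(X_t)_{1\le t\le n}$. Then energy clustering at lags $h_n$ is consistent if and only if*
$$
\frac{n\,d_E(h_n)}{\sqrt{h_n+1}}\to\infty .
$$
*If $P$ and $Q$ have the same mean and variance, then $d_E(h)/\sqrt{h+1}\le C(A)/(h+1)$ for all $h$.*

The contiguity assumption holds for i.i.d. sequences with finite Fisher information for location (van der Vaart, 1998, Chapter 7). It also holds for Gaussian series whose spectral density is bounded away from zero.

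The best lag for energy distance is thus a maximizer of $d_E(h)/\sqrt{h+1}$: if any lag sequence is consistent, this one is. The last assertion shows that the maximizer stays bounded for fixed distinct laws with equal means and variances. Even the best lag, however, can be far from optimal.

**Theorem 5.2.** *Take $P=P_f$ and $Q=Q_{\ell_n}$ from Example 2. There are constants $c,C$ such that, if*
$$
C\log^2n\le\ell_n\le c\,n/\log\log n,
$$
*then Algorithm 1 is consistent, whereas energy clustering is inconsistent for every sequence of lags $h_n$ as above.*

Methods based on autocorrelations, spectra or lagged bivariate distributions have no population signal at all in this example.

**Remark 2.** The optimality statements are rates for fixed $d$ and $k$, and the lower bound is proved for $h\le n^{2/(k+5)}$. We do not claim that the factor $m$ paid for adaptation and for many series is the smallest possible. The results of this section concern deterministic lags, which may depend on the true laws, and series that have not been rescaled by sample moments.

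## A Appendices

### A.1 Proof of Lemma 2.1

Set $\Gamma_\emptyset=1$ and note that $\Gamma_{\{t\}}=0$. The characteristic function of $(Y_0,\dots,Y_h)$ is
$$
\sum_{S\subset\{0,\dots,h\}}\Gamma^Y_S(u)\prod_{t\notin S}\varphi_Y(u_t).
$$
All these functions are continuous, $\nu$ has full support, and $\Gamma_S$ is invariant under translations of $S$. This proves the first assertion.

The space $(\mathbb R\oplus\mathcal H)^{\otimes p}$ is the orthogonal sum of the spaces $\mathcal H^{\otimes S}$ over $S\subset\{1,\dots,p\}$. The component of $M^Y(\varphi_Y)$ indexed by $S$ is $p^{-|S|/4}\Gamma_S^Y$. A set of diameter $g<p$ has $p-g$ translates in the window, and it is counted $p-g$ times in $\sum_{h=0}^{p-1}\Delta_k^2(h)$. This gives the formula for $q_p$. Since $\Delta_k(h)$ is nondecreasing in $h$, (2.3) follows. ∎

### A.2 Proof of Lemma 3.1

Let $\mathcal F_l=\sigma(X_t:t\le l)$. We use the maximal coupling theorem of Goldstein and Berbee (Rio, 2017, Chapter 5). On an extended probability space, it gives a copy $X^*$ of $X$, independent of $\mathcal F_l$, such that
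$$
\mathbb P(X_t\ne X_t^*\text{ for some }t\ge l+j)=\beta(j)\qquad\text{for all }j\ge1.
$$
Let $X^{(l)}$ be a conditionally independent copy of $X$ given $\mathcal G=\sigma(\mathcal F_{l-1},X^*)$. Then $X_t^{(l)}=X_t$ for $t<l$. Since $(X^{(l)},X^*)$ has the law of $(X,X^*)$,
$$
\mathbb P(X_t\ne X_t^{(l)})\le2\beta(t-l),\qquad t>l. \tag{A.1}
$$

Next,
$$
\mathbb E[F(X^{(l)})\mid\mathcal F_l]=\mathbb E\big[\mathbb E[F(X)\mid\mathcal G]\mid\mathcal F_l\big].
$$
The right side is $\mathcal F_{l-1}$-measurable because $X^*$ is independent of $\mathcal F_l$. It therefore equals $\mathbb E[F(X)\mid\mathcal F_{l-1}]$. The $l$th martingale difference of $F(X)$ is thus $\mathbb E[F(X)-F(X^{(l)})\mid\mathcal F_l]$. Mixing makes $\bigcap_l\mathcal F_l$ trivial, so orthogonality and Jensen's inequality give (3.1). We may take $\delta_t=0$ for $t<0$, $\delta_0=2$, and $\delta_t=2(2\beta(t))^{1/4}$ for $t>0$. This proves (W1).

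A stationary geometrically ergodic chain has geometrically decaying $\beta$-coefficients (Bradley, 2005, Section 3), so its functions satisfy (W1). For such a chain, Dedecker and Gouëzel (2015) prove that there is a constant $M_0$ with
$$
\mathbb P(|F-\mathbb EF|>x)\le2\exp\Big(-x^2\big/\big(M_0\textstyle\sum_t L_t^2\big)\Big)
$$
whenever changing the $t$th argument changes $F$ by at most $L_t$. Apply this to the sum in (W2), with $L_t=2\|g_t\|_\infty$. A centered variable with this tail satisfies $\mathbb Ee^{F-\mathbb EF}\le\exp(CM_0\sum_tL_t^2)$, which is (W2). ∎

### A.3 Proof of Theorem 3.1

For a bounded random vector $V$ in a real Hilbert space, define
$$
[V]=\|\mathbb E\,V\otimes V\|_{\mathrm{HS}}^{1/2}=\big(\mathbb E\langle V,\dot V\rangle^2\big)^{1/4}.
$$
This is the Schatten 4-norm of the operator $g\mapsto\langle V,g\rangle$ into $L^2(\mathbb P)$. It therefore satisfies the triangle inequality, whatever the dependence between the summands. Also,
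$$
\mathbb E\langle V,g\rangle^2\le[V]^2\|g\|^2,\qquad [V]^2\le\mathbb E\|V\|^2 .
$$

In the next two lemmas, $X$ has its law in $\mathcal P(A)$, and constants depend only on $A$. Write $\varphi=\varphi_X$ and $\phi_t=\Phi(X_t)-\varphi$.

**Lemma A.1.** *Let $v\in\mathcal H$ with $\|v\|\le p^{-1/4}$, let $\zeta\in\mathbb C$ with $|\zeta|\le1$, and put*
$$
w_t=p^{-1/2}\Big(\langle\phi_t,\dot\phi_t\rangle+\bar\zeta\langle\phi_t,v\rangle+\zeta\langle v,\dot\phi_t\rangle+|\zeta|^2\|v\|^2\Big).
$$
*Then $\mathbb E\big|\prod_{t\in J}(1+zw_t)\big|^8\le C$ for every $J\subset\mathbb Z$ with $|J|\le p$ and every complex $z$ with $|z|\le2$.*

*Proof.* We have $|w_t|\le9p^{-1/2}$, and $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ for complex $y$. It therefore suffices to bound $\mathbb E\exp\big(8\sum_{t\in J}\operatorname{Re}(zw_t)\big)$.

Given $\dot X$, the first two terms of $w_t$ contribute a centered sum as in (W2), with $\|g_t\|_\infty\le48p^{-1/2}$. Its conditional exponential moment is at most a constant. The third term contributes a sum of the same kind in $\dot X$, with $\|g_t\|_\infty\le16p^{-1/2}$, and (W2) applies again. The fourth contributes at most 16 to the exponent. ∎

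**Lemma A.2.** *Let $2\le p\le N$, let $\omega$ be deterministic with $\|\omega-\varphi\|\le p^{-1/4}$, and let $\hat M=N^{-1}\sum_{t=0}^{N-1}\Psi_t^X(\omega)$. Then*
$$
\|M^X(\omega)-M^X(\varphi)\|\le Cp^{1/4}\|\omega-\varphi\|, \tag{A.2}
$$
$$
[\hat M-M^X(\omega)]^2\le C\sqrt p/N. \tag{A.3}
$$

*Proof.* Write $\omega=\varphi-\zeta_0v$ with $\|v\|=p^{-1/4}$ and $\zeta_0=p^{1/4}\|\omega-\varphi\|\in[0,1]$. The map $\zeta\mapsto M^X(\varphi-\zeta v)$ extends to a polynomial with values in the complexified Hilbert space. Its squared norm is $\mathbb E\prod_{t=1}^p(1+w_t)$, which is bounded on the unit disc by Lemma A.1. Schwarz's lemma gives (A.2).

We prove (A.3) in three steps.

*Step 1: resampling.* Let $V_l=\hat M(X)-\hat M(X^{(l)})$. Apply (3.1) to $\langle\hat M,g\rangle$ for each $g$. This shows that the covariance operator of $\hat M$ is dominated by $\sum_l\mathbb E\,V_l\otimes V_l$. The Hilbert–Schmidt norm is monotone on positive operators, so
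$$
[\hat M-M^X(\omega)]^2\le\sum_l[V_l]^2. \tag{A.4}
$$

*Step 2: an orthogonal decomposition.* Fix $l$, and put $E_t=\Phi(X_t)-\Phi(X_t^{(l)})$. Telescoping each tensor product gives
$$
V_l=\frac1N\sum_{t=1}^{2N}\sum_aB_{t,a},
$$
where the inner sum is over $1\le a\le p$ with $0\le t-a<N$. The tensor $B_{t,a}$ belongs to the window that has time $t$ in position $a$. Its factors before position $a$ are computed from $X^{(l)}$. Its factor in position $a$ is $0\oplus p^{-1/4}E_t$. Its later factors are computed from $X$.

The tensor $B_{t,a}$ has nonzero components only on sets $S$ containing $a$. For $r\ge0$, let $B^r_{t,a}$ be its projection on the sets whose $(r+1)$th smallest element is $a$. Put $U_{t,r}=\sum_aB^r_{t,a}$, so that $V_l=N^{-1}\sum_{t,r}U_{t,r}$.

For fixed $r$, different values of $a$ correspond to disjoint families of sets, and hence to orthogonal subspaces. Take an independent copy of the pair $(X,X^{(l)})$. Then
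$$
\langle U_{t,r},\dot U_{t,r}\rangle
=p^{-1/2}\langle E_t,\dot E_t\rangle\sum_ae_r(w^*_{t-a+1},\dots,w^*_{t-1})\prod_{j=t+1}^{t-a+p}(1+w_j). \tag{A.5}
$$
Here $w_j$ is as in Lemma A.1 with $\zeta=\zeta_0$, and $w_j^*$ is the same quantity for $X^{(l)}$ and its copy. The function $e_r$ is the elementary symmetric polynomial of degree $r$.

*Step 3: summation.* The factor $e_r$ in (A.5) is the coefficient of $z^r$ in $\prod_j(1+zw_j^*)$. Cauchy's formula on $|z|=2$, Minkowski's inequality and Lemma A.1 bound its $L^8$ norm by $C2^{-r}$. The last product in (A.5) has $L^8$ norm at most $C$. By (W1), $\langle E_t,\dot E_t\rangle$ has $L^4$ norm at most $\delta_{t-l}^2$. There are at most $p$ values of $a$, so Hölder's inequality gives
$$
[U_{t,r}]^2=\|\langle U_{t,r},\dot U_{t,r}\rangle\|_{L^2}\le C\sqrt p\,\delta_{t-l}^2\,2^{-r}.
$$
By the triangle inequality, $[V_l]\le Cp^{1/4}N^{-1}\sum_{t=1}^{2N}\delta_{t-l}$. Finally,
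$$
\sum_l\Big(\sum_{t=1}^{2N}\delta_{t-l}\Big)^2\le2NA^2. \tag{A.6}
$$
Substitution in (A.4) proves (A.3). ∎

**Proof of the theorem.** The joint law of the three stretches is within total variation distance $2\beta(N)$ of the product of their laws. It suffices to prove (3.3), with probability $1-\eta$, for independent stretches.

Apply (3.1) to each coordinate of $\hat\varphi_r$ in an orthonormal basis, and use (A.6). This gives
$$
\mathbb E\|\hat\varphi^Y_r-\varphi_Y\|^2\le A^2/(2N), \tag{A.7}
$$
and likewise for $Z$.

Let $p\ge2$. With probability at least $1-\eta/2$, both centerings from $I_0$ have squared error at most $2A^2/(\eta N)$. For $N\ge(2A^2/\eta)^2$ this is at most $p^{-1/2}$. Condition on such a realization of the stretch $I_0$, and put
$$
\Lambda=M^Y(\hat\varphi_0^Y)-M^Z(\hat\varphi_0^Z),\qquad R_r=\hat M_r^Y-\hat M_r^Z-\Lambda .
$$
The vectors $R_1,R_2$ are i.i.d. and centered. Lemma A.2 and the triangle inequality give
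$$
\big|p^{-1/4}\|\Lambda\|-\sqrt{q_p}\big|\le C/\sqrt N,\qquad [R_1]^2\le C\sqrt p/N .
$$
Since $T_p=p^{-1/2}\langle\Lambda+R_1,\Lambda+R_2\rangle$, its conditional mean is $p^{-1/2}\|\Lambda\|^2$. This is within $C(\sqrt{q_p/N}+1/N)$ of $q_p$. Its conditional variance is at most
$$
p^{-1}\big(2\|\Lambda\|^2[R_1]^2+[R_1]^4\big)\le C\big(q_p/N+1/N^2\big).
$$
Chebyshev's inequality proves (3.3). For $p=1$, the same calculation applies with $\Lambda=\varphi_Y-\varphi_Z$ and with (A.7) in place of Lemma A.2. ∎

### A.4 Proof of Theorem 4.1

At a total variation cost of at most $3m\beta(N)$, we may take all $3m$ stretches to be independent. Use the proof of Theorem 3.1 with $\eta=e^{-6}/4$.

A median can violate (3.3) only if at least half of its $m$ values do. This has probability at most
$$
2^m\eta^{m/2}=e^{-3m}\le(d\log n)^{-3}.
$$
There are at most $d^2\log n$ choices of a pair and a window length. Outside an event of probability at most $1/(d\log^2n)$, all the medians therefore satisfy (3.3), and hence
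$$
|\tilde T_p-q_p|\le q_p/2+C/N .
$$

For equal laws every $q_p$ is zero. In general, for $1\le h\le N/4$ there is a power of two with $2h\le p<4h$. By (2.3) and $q_1=\Delta_1^2$, we have $\max_pq_p\ge\rho_{ij}/2$. This proves part 1.

Suppose next that a nonnegative dissimilarity is at most $x$ within the groups of some partition and at least $y>x$ between them. Under single, complete or average linkage, merges within a group have height at most $x$, and merges across groups have height at least $y$. All merges within groups thus come first. This proves part 2.

The Lance–Williams recursion for Ward's linkage has the solution
$$
d(G,G')=\frac{|G||G'|}{|G|+|G'|}\big(2\bar D_{GG'}-\bar D_{GG}-\bar D_{G'G'}\big),
$$
where $\bar D_{GG'}$ is the average of $D$ over $G\times G'$ (Székely and Rizzo, 2005). The identity is linear in $D$, and holds for every symmetric $D$ with zero diagonal. Its value is at most $dx/2$ for two subsets of one group, and at least $y-x$ for subsets of different groups. Ward's dendrogram therefore contains the partition whenever
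$$
y>(d/2+1)x. \tag{A.8}
$$
Taking $x=C/N$ and $y=\rho_*/4-C/N$ gives part 3. ∎

### A.5 Proof of Theorem 4.2

We use the random sign method of Ingster (see Ingster and Suslina, 2003). The main task is to realize the perturbations as stationary laws in $\mathcal P(3)$.

*Block densities.* Put
$$
\psi(x)=2x-1,\qquad L=\binom h{k-1},\qquad \alpha^2=\frac1{64n\sqrt L}.
$$
For signs $\xi_J$ indexed by the $(k-1)$-element subsets $J$ of $\{1,\dots,h\}$, define
$$
f_\xi(x_1,\dots,x_h)=\alpha\sum_J\xi_J\prod_{j\in J}\psi(x_j),\qquad
F_\xi(x_1,\dots,x_{2h})=\sum_{t=h+1}^{2h}\psi(x_t)f_\xi(x_{t-1},\dots,x_{t-h}).
$$
Call $\xi$ *admissible* if $|f_\xi|\le1/(2h)$ on $[0,1]^h$. In that case $|F_\xi|\le1/2$, and $1+F_\xi$ is a probability density on $[0,1]^{2h}$.

By multilinearity, admissibility need only be checked at the $2^h$ vertices. The assumption on $h$ gives $\alpha^2L\le1/(64h^3)$. For independent fair signs, Hoeffding's inequality then yields
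$$
\mathbb P(\xi\text{ is not admissible})\le2^{h+1}e^{-8h}<0.002. \tag{A.9}
$$

*The process.* Let $B_t$ be i.i.d. Bernoulli variables with mean $1/(2h)$. Declare $\{t+1,\dots,t+2h\}$ to be a block if $B_t=1$ and $B_{t-1}=\dots=B_{t-2h+1}=0$. Blocks are disjoint. The probability $\lambda$ that a block starts at a given time satisfies $1/(2e)\le h\lambda\le1/2$.

Given $B$, draw the blocks independently with density $1+F_\xi$, and draw all other coordinates independently and uniformly. Let $Q_\xi$ be the resulting stationary law, and let $\mathcal Q=\{Q_\xi:\xi\text{ admissible}\}$.

*Condition (W1).* Generate the coordinates in time order as conditional quantiles of i.i.d. uniform variables $U_t$. Outside the second halves of blocks, $X_t=U_t$.

The density of an initial part of a block is one plus the corresponding partial sum of $F_\xi$, and is at least $1/2$. In a second half, the conditional density of $X_t$ is therefore $1+b\psi(x)$, with $|b|\le1/h$. Its distribution function is $x+b(x^2-x)$. Hence $|X_t-U_t|\le1/(4h)$ for every $t$.

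The variable $X_t$ is a function of $(B_j,U_j)$ for $t-4h<j\le t$, so the process is $4h$-dependent. Resampling $(B_l,U_l)$ changes $X_l$ by at most 1. It changes fewer than $4h$ further coordinates, each by at most $1/(2h)$. The Efron–Stein inequality gives (W1) with $A=3$.

*Condition (W2).* Given $B$, every coordinate is uniform. Let $Z$ be the part of the centered sum in (W2) that belongs to one block, and let $\mathbb E_0$ denote expectation under the uniform density. Since $e^Z-1-Z\ge0$ and $1+F_\xi\le2$,
$$
\mathbb E[e^Z\mid B]\le1+2\mathbb E_0(e^Z-1-Z)=2\mathbb E_0e^Z-1\le(\mathbb E_0e^Z)^2.
$$
By Hoeffding's lemma this is at most $\exp\sum_t\|g_t\|^2_\infty$, with the sum over the block. Multiplying over the blocks and the remaining coordinates proves (W2).

*Interactions.* Every monomial of $F_\xi$ contains $k$ distinct centered factors. Given $B$, any $k-1$ coordinates are therefore independent and uniform.

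The same holds for a set $S$ of $k$ coordinates, unless $S$ has diameter at most $h$ and $\max S$ lies in the second half of a block. The latter event has probability $h\lambda$. When both conditions hold, $(X_t)_{t\in S}$ has density $1\pm\alpha\prod_{t\in S}\psi(x_t)$, with a sign determined by $\xi$ and the shape of $S$. Let $v=\int_0^1\psi(x)\Phi(x)\,dx$, which satisfies $0<\|v\|\le1$. Then
$$
\Gamma_S=\pm\alpha h\lambda\,v^{\otimes k}\quad\text{if }\operatorname{diam}S\le h,\qquad\Gamma_S=0\quad\text{otherwise}.
$$
Under $P_0$ all these interactions vanish. Consequently
$$
\Delta_k^2(h)=\Delta_k^2(\infty)=(h\lambda)^2\|v\|^{2k}\frac{\sqrt L}{64n}.
$$
Part 1 follows from $(h/(k-1))^{k-1}\le L\le h^{k-1}$.

*Indistinguishability.* Choose $\xi$ uniformly among the admissible signs. For the two perturbed series, reveal the sequences $B$ and all coordinates of every block that meets $\{1,\dots,n\}$. There are $R\le n/h+4\le5n/h$ such blocks in total. Compare this experiment with the one in which the sequences $B$ have the same law and all observations are i.i.d. uniform.

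For fixed $\xi$, the likelihood ratio is the product of $1+F_\xi$ over the $R$ blocks. Distinct monomials are orthogonal, so
$$
\mathbb E_0F_\xi F_{\xi'}=3^{-k}h\alpha^2\sum_J\xi_J\xi'_J .
$$
Condition on the sequences $B$. By (A.9), the likelihood ratio averaged over $\xi$ has second moment at most
$$
0.998^{-2}\,\mathbb E\exp\Big(R3^{-k}h\alpha^2\sum_J\xi_J\xi'_J\Big)
\le0.998^{-2}\exp\big(Ln^2\alpha^4/2\big)<1.01 .
$$
Here the expectation is over unconditioned independent fair signs, and we used $5\cdot3^{-k}\le1$. The total variation distance between the two experiments is therefore below $0.05$.

Place the perturbed pair at $\{1,2\}$, $\{1,3\}$ or $\{1,4\}$. These give three different partitions. When all series have law $P_0$, a given procedure returns one of the three with probability at most $1/3$. For that position, its success probability averaged over $\xi$ is below $1/3+0.05<2/5$. ∎

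### A.6 Proof of Theorem 4.3

The definition of $h_n$ gives
$$
h_n^{(k-1)/2}/n\le\epsilon_n^2\le h_n^{-2s}\le4^s\epsilon_n^2. \tag{A.10}
$$

For part 1, (4.1) gives $\Delta_k^2(h_n)\ge(C^2-4^s)\epsilon_n^2$ between different laws. By (2.3) and (A.10), $Nq_{2h_n}$ exceeds any prescribed constant once $C$ is large. Apply Theorem 3.1 to each pair with $\eta/d^2$ in place of $\eta$, and note that $\beta(N)\to0$. The linkage argument of Section A.4 completes the proof.

For part 3, take $N$ as in Algorithm 1 and $h=\lfloor N^{2/(4s+k-1)}\rfloor$, which is at most $N/4$ for large $n$. The same calculation makes $N\rho_*$ exceed any prescribed constant. Since $m$ is of order $\log\log n$ and $m\beta(N)\le m/\log n\to0$, Theorem 4.1 applies.

For part 2, $s\ge3/2$ implies $h_n\le n^{2/(k+5)}$. Apply Theorem 4.2 with $h=h_n$. The resulting laws have $\Delta_k(\infty)\ge c\epsilon_n$. The difference in (4.1) is zero for $h\ge h_n$. For $h<h_n$ it is at most $h_n^{-2s}\le h^{-2s}$, by (A.10). Finally, $4h_n<\lfloor\sqrt n\rfloor$ for large $n$, so the mixing condition holds. These models therefore belong to $\mathcal M_n(c\epsilon_n)$. ∎

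### A.7 Proof of Theorem 5.1

Put $p=h_n+1$, $n'=n-p+1\ge n/2$ and $Y_t=(X_{t+1},\dots,X_{t+p})$. From now on, $\varphi$ and $\hat\varphi$ denote the true and empirical characteristic functions of these windows.

Energy distance is the squared $L^2(\mu)$ distance between characteristic functions, where $d\mu$ is a multiple of $|u|^{-p-1}du$ (Székely and Rizzo, 2013). For a standard normal vector $G\in\mathbb R^p$ and $g\ge0$,
$$
\int g\,d\mu=\sqrt{2/\pi}\int_0^\infty\mathbb E\,g(\sigma G)\,\frac{d\sigma}{\sigma^2}. \tag{A.11}
$$
Indeed, both measures are rotation invariant and have the same homogeneity. Both give the value $|x|$ for $g(u)=1-\cos\langle u,x\rangle$.

**Lemma A.3.** *Under (5.1), $\mathbb E\|\hat\varphi-\varphi\|_\mu^2\le C(A)\sqrt p/n$.*

*Proof.* We have
$$
\mathbb E\|\hat\varphi-\varphi\|_\mu^2=\frac1{n'^2}\sum_{t,t'}\big(\mathbb E|Y_0-\dot Y_0|-\mathbb E|Y_t-Y_{t'}|\big). \tag{A.12}
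$$
Let $\gamma_j$ be the autocovariances. They satisfy $|\gamma_j|\le C\beta(j)^{1/2}$ for $j\ge1$ and are thus summable. Put $r=2p\gamma_0$ and $R_j=|Y_0-Y_j|^2$. Then $\mathbb E|Y_0-\dot Y_0|\le\sqrt r$ and $\mathbb ER_j=r-2p\gamma_j$.

Use the copies constructed in Section A.2. By (A.1) and Hölder's inequality, $\|X_t-X_t^{(l)}\|_{L^4}\le\delta'_{t-l}$ with $\sum_t\delta'_t\le C$. Replacing $X$ by $X^{(l)}$ changes $R_j$ in $L^2$ by at most $C\sum_{a=1}^p(\delta'_{a-l}+\delta'_{a+j-l})$. Hence (3.1) gives $\operatorname{Var}R_j\le Cp$, uniformly in $j$.

For $x\ge0$ we have $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$. Taking $x=R_j/r$ yields
$$
\sqrt r-\mathbb E|Y_0-Y_j|\le C\sqrt p\,|\gamma_j|+C/\sqrt p. \tag{A.13}
$$
The right side sums to at most $C\sqrt p$ over $0\le j<p$. For $j\ge p$, coupling and the Cauchy–Schwarz inequality give
$$
\big|\mathbb E|Y_0-\dot Y_0|-\mathbb E|Y_0-Y_j|\big|\le C\sqrt p\,\beta(j+1-p)^{1/2},
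$$
which also sums to at most $C\sqrt p$. Substitution in (A.12) proves the lemma. ∎

**Lemma A.4.** *Let $P$ be as in Theorem 5.1. Suppose that, along a subsequence, each of the four series satisfies*
$$
\mathbb E\|\hat\varphi_j-\varphi_P\|_\mu^2\le C\sqrt p/n. \tag{A.14}
$$
*Then energy clustering is inconsistent.*

*Proof.* Number the series so that the first has law $P$, and add $\theta=b/\sqrt n$ to each of its values. This multiplies its true and empirical characteristic functions by $e^{\mathrm i\theta\langle u,\mathbf 1\rangle}$, and leaves their distance unchanged.

Let $\sigma^2\le1/(10p\gamma_0)$. We have $|\varphi_P(u)|\ge1-\frac12\operatorname{Var}\langle u,Y_0\rangle$. Markov's inequality then shows that $|\varphi_P(\sigma G)|\ge1/2$ with probability at least $0.9$. Also $\sqrt p\le|\langle G,\mathbf 1\rangle|\le2\sqrt p$ with probability above $0.27$. By (A.11), for fixed $b$ and large $n$,
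$$
\big\|\varphi_P\cdot(1-e^{\mathrm i\theta\langle\cdot,\mathbf 1\rangle})\big\|_\mu^2
\ge c\int_0^{(10p\gamma_0)^{-1/2}}\theta^2p\,d\sigma\ge c\,b^2\sqrt p/n,
$$
where $c$ does not depend on $b$.

By (A.14), with probability at least $1/2$ all four errors $\|\hat\varphi_j-\varphi_P\|_\mu$ before the shift are at most $C'p^{1/4}/\sqrt n$. For large $b$, the shifted data then satisfy (A.8) for the partition $\{1\},\{2,3,4\}$. Ward's linkage thus returns this partition with probability at least $1/2$ after the shift. By contiguity, it does so for the original data with a probability that does not tend to zero. This partition is wrong. ∎

**Proof of the theorem.** By Lemma A.3, the square root of each empirical energy distance is within $O_{\mathbb P}(p^{1/4}/\sqrt n)$ of the square root of its population value. If $nd_E(h_n)/\sqrt p\to\infty$, the true partition therefore satisfies (A.8) with probability tending to one. Otherwise $nd_E(h_n)/\sqrt p$ is bounded along a subsequence. Then (A.14) holds there, and Lemma A.4 applies.

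For the last assertion, let $j\to\infty$ in (A.13). This gives $\mathbb E|Y-\dot Y|\ge\sqrt r-C/\sqrt p$ for every $p$, and likewise for $Z$. Equal means and variances imply $\mathbb E|Y-\dot Z|\le\sqrt r$. Hence $d_E(p-1)\le C/\sqrt p$. ∎

### A.8 Proof of Theorem 5.2

Under $Q_\ell$, the variable $X_t$ is a function of i.i.d. vector innovations at the three times $t$, $t-\ell$ and $t-2\ell$. The Efron–Stein and bounded difference inequalities show that $Q_\ell\in\mathcal P(6)$ for every $\ell$, and likewise $P_f\in\mathcal P(6)$.

If the constant $c$ in the theorem is small, then $2\ell\le N/4$ and $\beta(N)=0$. Example 2 gives $\rho_*\ge\|\chi\|^6/(512\ell)$. Decreasing $c$ if necessary, Theorem 4.1 shows that Algorithm 1 is consistent.

We turn to energy clustering. The density $f$ has eight finite moments, and $\sqrt f$ is smooth with a square integrable derivative. Thus $P_f$ satisfies the assumptions of Theorem 5.1. By Lemmas A.3 and A.4, it suffices to show that, for every $p\le n/2$,
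$$
\Big|\mathbb E_Q\|\hat\varphi-\varphi_P\|_\mu^2-\mathbb E_P\|\hat\varphi-\varphi_P\|_\mu^2\Big|\le C/n. \tag{A.15}
$$
Under either law,
$$
\mathbb E|\hat\varphi(u)-\varphi_P(u)|^2
=\frac1{n'^2}\sum_{t,t'}\mathbb Ee^{\mathrm i\langle u,Y_t-Y_{t'}\rangle}-2\operatorname{Re}\big(\varphi(u)\overline{\varphi_P(u)}\big)+|\varphi_P(u)|^2. \tag{A.16}
$$

Suppose first that $p\le\ell$. Two windows contain at most two times from each residue class modulo $\ell$. Under $Q_\ell$ the residue classes are independent, and the variables within a class are pairwise independent. Any two windows therefore have the same joint law under $P$ and $Q$. The left side of (A.15) is zero.

Now let $p>\ell$. The function $\varphi_P(u)$ vanishes unless $\max_a|u_a|<1$, and $\chi$ vanishes on $[-2,2]$. The middle term of (A.16) is thus the same under both laws. So are the terms with $t=t'$.

For $t'-t=j>0$, write
$$
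\langle u,Y_t-Y_{t'}\rangle=\sum_ay_aX_{t+a},\qquad y_a=u_a-u_{a-j},
$$
with $u_a=0$ outside $\{1,\dots,p\}$. The corresponding term of (A.16) is $\prod_a\hat f(y_a)$ under $P$. Under $Q$ it is $\mathbb E\prod_a(\hat f(y_a)+W_{t+a}\chi(y_a))$. These agree if $\max_a|u_a|\le1$. Their difference is therefore at most
$$
2\cdot\mathbf 1\{\max_a|u_a|>1\}\prod_{a=1}^p\varrho(y_a),\qquad \varrho=|\hat f|+|\chi|. \tag{A.17}
$$
The functions $\hat f$ and $\chi$ have disjoint supports, $|\chi|\le1/2$, and $f$ is a density. It follows that $\varrho(y)\le\exp(-c\min(y^2,1))$.

Put $u=\sigma G$. Given $u_1,\dots,u_{a-1}$, the variable $y_a$ is normal with variance $\sigma^2$. Hence $|y_a|\ge\sigma$ with conditional probability at least $0.3$. Successive conditioning gives
$$
\mathbb E\prod_{a=1}^p\varrho(y_a)^2\le\exp\big(-cp\min(\sigma^2,1)\big).
$$
Also $\mathbb P(\max_a|u_a|>1)\le2p\,e^{-1/(2\sigma^2)}$. By the Cauchy–Schwarz inequality and (A.11), the $\mu$-integral of (A.17) is at most
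$$
C\sqrt p\int_0^\infty\exp\Big(-\frac1{4\sigma^2}-cp\min(\sigma^2,1)\Big)\frac{d\sigma}{\sigma^2}\le Ce^{-c'\sqrt p}.
$$
The last step uses that $1/(8\sigma^2)+cp\min(\sigma^2,1)$ is at least a constant multiple of $\sqrt p$ for all $\sigma>0$.

This bound is uniform in $t\ne t'$, so it also bounds the left side of (A.15). Since $p>\ell$, it is $O(1/n)$ once $\ell$ is a sufficiently large multiple of $\log^2n$. This proves (A.15). ∎
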